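# Recovering a locally smooth non-linearity in a cascade time-series system: minimax rates and the price of locality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hammerstein system; Local smoothness; Low noise; Multiscale approximation; Minimax rate of convergence

## Abstract

We study pointwise recovery of the non-linearity $R$ of a Hammerstein system with a known delay and otherwise unknown stable dynamics. The input is i.i.d., and the noise is independent of it, with mean square at most $\sigma^2$. The non-linearity is bounded and centred. It is Hölder of order $s$ on a known interval of length $b$, where the input density is bounded above and away from zero, and it is arbitrary elsewhere.

We construct an algorithm which, from $N$ measurements, recovers increments of $R$ on this interval with root mean square error at most $e^{C/b}((\sigma^2+T_N^2)/N)^{s/(2s+1)}$. Here $T_N\to0$ measures the tail of the impulse response. Recovering values of $R$ costs an additional $e^{C/b}N^{-1/2}$. Neither $\sigma$ nor $T_N$ need be known, and the dynamics need not be minimum-phase or invertible. For fixed $b$ these rates are minimax over classes of impulse responses with polynomial tails.

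At low noise the exponential dependence on $1/b$ is shown to be necessary. If $R$ is Hölder at one point only, the classical exponent $s/(2s+1)$ cannot be improved at any polynomially small noise level. The algorithm is not computationally efficient.

## 1. Introduction

A Hammerstein system passes its input through a memoryless non-linearity $R$ and then through a linear filter. Only the input and the noisy output are measured. We ask how accurately $R$ can be recovered near a point when, away from that point, it is only known to be bounded.

This is the setting of Hasiewicz [8]. His main result, Theorem 2, states that a multiscale ratio estimate converges in probability at the rate $N^{-\delta/(2\delta+1)}$. The index $\delta$ is limited by the local smoothness $s$ of $R$, by that of the input density, and by the scaling function.

The regression approach used there goes back to [6]. It was extended to compactly supported wavelets in [9] and is surveyed in [7]. Algorithms based on ordered observations remove the influence of the smoothness of the density [5, 18], and the use of several lags improves accuracy [16]. The resulting rate $N^{-s/(2s+1)}$ is optimal for noise of a fixed positive level [19]. These methods, however, treat the response to past inputs as additional noise. Their bounds therefore keep the same order when the measurement noise disappears.

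For static regression, faster rates are known without noise [1], and DeVore et al. [4] determined the minimax rate at all noise levels for observations on a grid. For dynamic models, Linton and Mammen [13] reduce the variance by a transformation to white noise, under parametric filters and a globally smooth $R$.

Under local smoothness there are two obstacles to removing the influence of past inputs. It cannot be computed from those inputs, because $R$ cannot be learned at any uniform rate outside the region of smoothness. Nor can it generally be computed from past outputs, because accurate causal inversion requires minimum-phase dynamics (compare [11]).

We show that the two sources of information are sufficient together, for every stable filter. The key is a determinant inequality (Lemma 2). It shows that at most of the moments when the input visits the region of smoothness, the output can be predicted almost to the noise level. We obtain:

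1. an error bound of order $((\sigma^2+T_N^2)/N)^{s/(2s+1)}$ for increments of $R$ on an interval of smoothness, with an extra $N^{-1/2}$ for values (Theorem 1);
2. matching lower bounds for a fixed interval and polynomial tails (Theorem 2(a));
3. the price of locality, which at low noise is a factor exponential in the inverse length of the interval (Theorem 2(b) and the Corollary);
4. a proof that smoothness at a single point gives no gain in the exponent at polynomially small noise levels (Theorem 2(c)).

We know of no earlier bound of smaller order than $N^{-s/(2s+1)}$ for general unknown dynamics under local smoothness.

Several tools are borrowed. Log-determinant bounds are standard in sequential regression [3, Chapter 11], and filtering with intermittent information is studied in [17]. We also use the weighted majority algorithm [14], robust local polynomials [20], and a comparison of scales in the manner of Lepski [12].

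Section 2 states the problem and Section 3 collects approximation facts. The algorithm is given in Section 4, the theorems in Section 5 and an example in Section 6. Section 7 lists advantages and limitations. Proofs are in the appendices.

## 2. Statement of the problem

Let $d$ be the delay of the system, that is, the index of the first non-zero coefficient of the impulse response. We assume it is known. As in [8], the non-linearity can be recovered only up to the factor $\lambda_d$. We absorb this factor into $R$ and shift the output by $d$ steps. The system then reads

$$y_k=\sum_{p=0}^\infty\lambda_pR(x_{k-p})+z_k,\qquad\lambda_0=1,\tag{2.1}$$

and the data are $(x_k,y_k)$, $k=1,\dots,N$.

Fix $s>0$, $K\ge2$ and $I=[x_0-b/2,\,x_0+b/2]$, where $x_0$ denotes the point of interest and $0<b\le1$. Put $\ell=\lceil s\rceil-1$. We assume the following.

**A1.** The inputs are i.i.d. On $I$ their law has a density $f$ with $1/K\le f\le K$.

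**A2.** $R$ is measurable, $|R|\le K$ and $ER(x_k)=0$. On $I$ it has $\ell$ derivatives bounded by $K$, and $|R^{(\ell)}(u)-R^{(\ell)}(v)|\le K|u-v|^{s-\ell}$.

**A3.** $\sum_p|\lambda_p|\le K$.

**A4.** The process $\{z_k\}$ is independent of the input process, and $Ez_k^2\le\sigma^2$, where $0\le\sigma\le K$.

The noise need not be stationary, centred or weakly dependent. The goal is to estimate $R(u)$ and $D(u,v)=R(u)-R(v)$ for $u,v\in I$. Estimating increments amounts to using the normalization $R(v)=0$.

The memory of the dynamics is measured by

$$t_k=\Big(\sum_{p\ge k}\lambda_p^2\Big)^{1/2},\qquad T_N=\max_{1\le k\le N}(k/N)^s\,t_{k-1}.\tag{2.2}$$

Under A3 we have $N^{-s}\le T_N\le K$ and $T_N\to0$. If in addition

$$t_{k-1}\le Kk^{-\beta},\qquad k\ge1,\tag{2.3}$$

for some $\beta>0$, then $T_N\le KN^{-\min(s,\beta)}$.

We write $|a|$ for the Euclidean norm and $\|X\|_q=(E|X|^q)^{1/q}$. Unless stated otherwise, $c,C$ are positive constants that depend only on $s,K$ and may change from line to line.

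## 3. Multiscale approximation

In Sections 3 and 4 and Appendix A we map $I$ affinely onto $[0,1]$. This preserves A2. Moreover $\pi=P(x_k\in I)\ge b/K$, and the conditional density $g$ of $x_k$ given $x_k\in I$ satisfies $K^{-2}\le g\le K^2$.

At resolution level $m$ we divide $I$ into dyadic intervals of length $h=2^{-m}$. On each of them $R$ differs by at most $Kh^s$ from its Taylor polynomial of degree $\ell$ at any point of that interval.

We need two facts about finite approximating sets. First, for each $M\ge1$, the functions on $I$ with the bounds in A2 have a uniform $M^{-s}$-net of cardinality at most $e^{CM}$ [10]. The second fact is a version of a classical entropy bound [15]. For $a\in\mathbb R^N$ let

$$|a|_*=\max_{1\le k\le N}(k/N)^s\Big(\sum_{j\ge k}a_j^2\Big)^{1/2}.$$

**Lemma 1.** Let $1\le M\le N$, and let $\mathcal S$ be a non-empty subset of $\{a\in\mathbb R^N:|a|\le K^2\}$. There is a set $\mathcal N\subset\mathcal S$ with $\log\#\mathcal N\le C(M+\log N)$ such that every $a\in\mathcal S$ is within Euclidean distance $C(N/M)^s(|a|_*+N^{-s})$ of $\mathcal N$.

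*Proof:* See Appendix A.

## 4. Identification algorithm

Put $\epsilon=N^{-s}$, $\gamma=1/(144K^2)$ and

$$S=\{1\le k\le N:x_k\in I\},\qquad U=\{1,\dots,N\}\setminus S,\qquad n=\#S.$$

Let $\Omega$ be the event $n\ge bN/(2K)$. All medians below are lower medians.

**Step 1: candidate models.** Let $M=\lfloor c_0bN\rfloor$. A *model* is a triple $\alpha=(a,r,Q)$ chosen as follows:

- the filter $a=(a_0,\dots,a_{N-1})$ belongs to the net of Lemma 1 for $\{a:a_0=1,\ \sum|a_p|\le K\}$;
- the transient $r\in\mathbb R^N$ is such that $r/\sqrt N$ belongs to the net of Lemma 1 for the whole ball;
- the function $Q$ on $I$ belongs to the uniform $M^{-s}$-net.

Let $\mathcal E$ be the set of models. Choose $c_0$ small and $C_0$ large, depending only on $s,K$, so that $N\ge e^{C_0/b}$ implies $M\ge1$ and

$$\log_2\#\mathcal E\le\gamma bN/(2K).\tag{4.1}$$

For smaller $N$ we set $\hat D=0$.

**Step 2: prediction by one model.** Let $\mathbf A$ be the $N\times N$ lower triangular matrix with entries $a_{k-j}$. Let $\mathbf B$ consist of its columns with indices in $U$. Put $\tilde w_j=Q(x_j)$ for $j\in S$ and $\tilde w_j=0$ for $j\in U$, and define

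$$\eta=y-r-\mathbf A\tilde w.$$

Consider the auxiliary Gaussian vector $G=\mathbf B\omega+\epsilon\omega'$, where $\omega,\omega'$ are independent standard Gaussian vectors. Let $\sum_{j<k}c_{kj}G_j$ be the best linear predictor of $G_k$ from its past, and $v_k$ its error variance. Set $\hat\eta_k=\sum_{j<k}c_{kj}\eta_j$. For $k\in S$ and $u\in I$ define

$$\hat y_k^\alpha(u)=Q(u)+\sum_{j<k}a_{k-j}\tilde w_j+r_k+\hat\eta_k.\tag{4.2}$$

This predicts the output that would occur if $x_k$ were equal to $u$. It uses only $S$ and the data before time $k$.

**Step 3: aggregation.** Do the following for each tolerance $\tau=2^j\epsilon\le\sqrt N$, $j=0,1,\dots$. Give every model weight one, and go through $k\in S$ in order. Let $\hat y_k^\tau(u)$ be the weighted median of the values $\hat y_k^\alpha(u)$. Say that a predictor *misses* at $k$ if its value at $x_k$ differs from $y_k$ by more than $\tau$. After each $k$, halve the weight of each model that missed.

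The tolerance $\tau$ is *accepted* if $\Omega$ occurs and $\hat y^\tau$ misses at most $8\gamma n$ times.

**Step 4: multiscale fit.** Fix $\tau$, points $u,v\in I$ and a reference point $\xi\in I$. Put

$$Z_k=y_k-\hat y_k^\tau(\xi)\quad(k\in S),\qquad h_\tau=(\tau^2/N)^{1/(2s+1)}\in[1/N,1].$$

For each level $m\ge0$ with $h=2^{-m}\ge h_\tau$, let $\kappa=C_1(\tau+h^s)$. Let $H_\kappa$ be the Huber function, with $H_\kappa(0)=0$ and derivative $\chi(t)=\max(-\kappa,\min(t,\kappa))$.

On each dyadic interval $J$ of level $m$, find the polynomial $P$ of degree at most $\ell$ that minimizes

$$\sum_{k\in S,\ x_k\in J}H_\kappa(Z_k-P(x_k)).$$

Ties are resolved by the least norm of the coefficients. Let $F_m$ be the resulting piecewise polynomial and $\Delta_m=F_m(u)-F_m(v)$.

Starting from $\tilde\Delta_{-1}=0$, let $\tilde\Delta_m$ be the number nearest to $\Delta_m$ subject to

$$|\tilde\Delta_m-\tilde\Delta_{m-1}|\le C_22^{-ms}.\tag{4.3}$$

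Denote the last of these numbers by $\Delta(\xi)$. The constants $C_1,C_2$ depend only on $s,K$ and are fixed in Appendix A.

Let $\hat D_\tau(u,v)$ be the median of $\Delta(\xi)$ for $\xi$ uniform on $I$. Finally put $\hat D=\hat D_{\hat\tau}$, where $\hat\tau$ is the smallest accepted tolerance. If none is accepted, put $\hat D=0$.

**Step 5: values of $R$.** Compute $\hat D$ from the first $N_1=\lfloor N/2\rfloor$ measurements only. Let $S'=\{N_1<k\le N:x_k\in I\}$ and $n'=\#S'$. Define $\hat R(u)$ as

$$\frac1{n'}\sum_{k\in S'}\big(y_k+\hat D(u,x_k)\big)-\frac1{N-N_1}\sum_{k>N_1}y_k,\tag{4.4}$$

truncated to $[-K,K]$. If $n'=0$, put $\hat R=0$.

*Remark 4.1:* The Gaussian vector $G$ only defines the coefficients $c_{kj}$. No Gaussian assumption is made about the data. The algorithm uses $s$, $K$ and $I$, but not $\sigma$, $T_N$ or $f$.

## 5. Convergence and rate of convergence

**Theorem 1.** Let A1–A4 hold and put

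$$\psi_N=\left(\frac{\sigma^2+T_N^2}{N}\right)^{s/(2s+1)}.$$

There is $C=C(s,K)$ such that, for all $N\ge2$ and $u,v\in I$,

$$\|\hat D(u,v)-D(u,v)\|_2\le e^{C/b}\,\psi_N,\tag{5.1}$$

$$\|\hat R(u)-R(u)\|_2\le e^{C/b}\,(\psi_N+N^{-1/2}).\tag{5.2}$$

*Proof:* See Appendix A.

*Remark 5.1:* With $d$ the delay, the theorem covers cases B1 and B2 of [8, Theorem 2]. It also covers case A when the Hölder condition holds between all pairs of points near $x_0$. For fixed $\sigma>0$ it gives $N^{-s/(2s+1)}$ in root mean square, for any noise satisfying A4 and without smoothness of $f$.

*Remark 5.2:* If $\sigma\to0$, both errors are $o(N^{-s/(2s+1)})$ for every fixed system satisfying A1–A3. For noise-free systems with exponentially decaying impulse response, the rates are $N^{-s}$ for increments and $N^{-\min(s,1/2)}$ for values.

To state lower bounds, consider all systems satisfying A1–A4 and (2.3). Let $\mathcal R_N$ and $\mathcal D_N$ be the minimax root mean square errors over this class for estimating $R(x_0)$ and $D(x_0,x_0+b/2)$, respectively. Put

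$$\Psi_N=\left(\frac{\sigma^2+N^{-2\min(s,\beta)}}{N}\right)^{s/(2s+1)}.$$

**Theorem 2.** Let $s,\beta,\nu>0$ and $K\ge K_0(s,\beta)$. There are positive $c,C,N_0$, depending only on $s,\beta,\nu$, such that the following hold for $N\ge N_0$, $N^{-1/(2s+1)}\le b\le1$ and $0\le\sigma\le1$.

(a) $\mathcal D_N\ge c\Psi_N$ and $\mathcal R_N\ge c(\Psi_N+N^{-1/2})$.

(b) If $\sigma\ge N^{-\nu}$, then

$$\min(\mathcal D_N,\mathcal R_N)\ge c\,\exp\Big\{c\min\Big(\frac1b,\log\frac1\sigma\Big)\Big\}\Big(\frac{\sigma^2}N\Big)^{s/(2s+1)}.$$

(c) Replace the smoothness condition in A2 by $|R(u)-R(x_0)|\le K|u-x_0|^s$ for all $u$. If $\sigma\ge N^{-\nu}$, the minimax error for $R(x_0)$ is at least

$$N^{-s/(2s+1)}\exp\{-C\sqrt{\log N}\,\log\log N\}.$$

All the bounds hold already for white Gaussian noise. Parts (b) and (c) hold even if the input law and the impulse response are known.

*Proof:* See Appendix B.

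The two theorems give the following directly.

**Corollary.** Let $K\ge K_0(s,\beta)$, let $N$ be large, and let $N^{-1/(2s+1)}\le b\le1$.

(i) For fixed $b$, uniformly in $0\le\sigma\le1$, we have $\mathcal D_N\asymp\Psi_N$ and $\mathcal R_N\asymp\Psi_N+N^{-1/2}$.

(ii) If $N^{-\min(s,\beta)}\le\sigma\le e^{-1/b}$, then, with constants depending only on $s,\beta,K$,

$$c\,e^{c/b}\le\mathcal D_N\Big/\Big(\frac{\sigma^2}N\Big)^{s/(2s+1)}\le e^{C/b}.$$

(iii) Let $\sigma=N^{-\nu}$ with $0<\nu\le\min(s,\beta)$, and let $b=b_N$. Then $\mathcal D_N=N^{-(2\nu+1)s/(2s+1)+o(1)}$ if and only if $b_N\log N\to\infty$.

*Remark 5.3:* For $s\le1$, the hypothesis of Theorem 2(c) is that of case A in [8], read as a condition at one point. Thus no algorithm improves the exponent $s/(2s+1)$ in that case at a polynomially small noise level. Smoothness on any fixed interval, however short, does improve it.

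## 6. Example

Let $R$ be Lipschitz on a fixed interval $I$ and bounded elsewhere, so that $s=1$. The best rate given by [8] is $N^{-1/3}$ in each of the cases below. Theorem 1 gives:

| Impulse response | $\sigma$ | Increments | Values |
|---|---|---|---|
| finite or stable rational | fixed, positive | $N^{-1/3}$ | $N^{-1/3}$ |
| finite or stable rational | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| finite or stable rational | $0$ | $N^{-1}$ | $N^{-1/2}$ |
| $\lambda_p=(p+1)^{-5/4}$ | $0$ | $N^{-5/6}$ | $N^{-1/2}$ |

The mechanism can be illustrated by the non-minimum-phase system $y_k=w_k-2w_{k-1}$, where $w_k=R(x_k)$. The inverse recursion $w_k=y_k+2w_{k-1}$ doubles an error at every step. Once $R$ is approximately known on $I$, the recursion can be restarted at each visit of the input to $I$. A typical gap between visits has length of order $1/b$, so the typical amplification is finite but exponential in $1/b$. Lemma 2 proves such a bound for every stable filter, with no information about its zeros.

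## 7. Conclusions

The advantages of the algorithm are as follows.

1. Smoothness on one interval is enough to reduce the effective noise variance to the order $\sigma^2+T_N^2$.
2. The algorithm adapts to the noise level and to the memory of the system.
3. For a fixed interval its rates are minimax over the classes (2.3), without logarithmic losses.

Its limitations are these.

1. The set of models is exponentially large in $N$. We do not know whether a polynomial-time algorithm achieves (5.1) under A1–A4.
2. The delay, $s$, $K$ and $I$ must be known.
3. The constants are large, and those in the two exponents of Corollary (ii) do not match.
4. For a fixed positive noise level the exponent remains $s/(2s+1)$, as Theorem 2(a) shows it must.

## Appendix A. Proof of Theorem 1

Write $X\lesssim Y$ for $X\le e^{C/b}Y$. Fixed powers of $1/b$ are then $\lesssim1$, and $e^{-cbN}\lesssim N^{-q}$ for each fixed $q$. Put $\tau_*^2=\sigma^2+T_N^2$, so that $\epsilon\le\tau_*\le2K$.

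Since $\psi_N\ge N^{-s}$, the bound (5.1) is trivial when $N<e^{C_0/b}$. We assume the contrary in parts II–V.

**I. Proof of Lemma 1.** Let $2^i\le M<2^{i+1}$. Suppose $|a|_*\le\vartheta$ and put $\vartheta'=\vartheta(N/2^i)^s$. The coordinates with indices at least $2^i$ have norm at most $\vartheta'$.

For $j<i$, the block with indices in $[2^j,2^{j+1})$ lies in a $2^j$-dimensional ball of radius $2^{(i-j)s}\vartheta'$. This ball is covered by at most $(3\cdot2^{(i-j)(s+1)})^{2^j}$ balls of radius $2^{j-i}\vartheta'$. Taking products, we cover $\{|a|_*\le\vartheta\}$ by at most $e^{CM}$ balls of radius $2\vartheta'$.

Select a point of $\mathcal S$ from each ball that meets $\mathcal S$. Do this for all $\vartheta=2^jN^{-s}\le2K^2$, $j\ge0$. Since $|a|_*\le K^2$, one of these values satisfies $|a|_*\le\vartheta\le2|a|_*+N^{-s}$. □

**II. Prediction by one model.**

**Lemma 2.** On $\Omega$, for every model, every $\tau>0$ and every $\omega\in\mathbb R^U$, the number of misses is at most

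$$\gamma n+e^{C/b}\tau^{-2}\big(|\eta-\mathbf B\omega|^2+\epsilon^2|\omega|^2\big).$$

*Proof.* The covariance of $G$ is $\Sigma=\mathbf B\mathbf B^T+\epsilon^2\mathbf I$. The matrix $\mathbf B\mathbf B^T$ has rank at most $N-n$ and norm at most $K^2$. Hence

$$\prod_{k=1}^Nv_k=\det\Sigma\le\epsilon^{2n}(1+K^2)^{N-n}.$$

We always have $v_k\ge\epsilon^2$. For $k\in U$ we have $v_k\ge1$, because $G_k$ contains, with coefficient $a_0=1$, a new independent variable of variance one. It follows that

$$\sum_{k\in S}\log(v_k/\epsilon^2)\le N\log(1+K^2),$$

and all terms are non-negative. On $\Omega$, therefore, $v_k\le e^{C/b}\epsilon^2$ for all but at most $\gamma n$ indices in $S$.

The triangular factorization of $\Sigma$ and the ridge regression formula give

$$\sum_{k=1}^N\frac{(\eta_k-\hat\eta_k)^2}{v_k}=\eta^T\Sigma^{-1}\eta=\min_\omega\big\{\epsilon^{-2}|\eta-\mathbf B\omega|^2+|\omega|^2\big\}.$$

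By (4.2), $y_k-\hat y_k^\alpha(x_k)=\eta_k-\hat\eta_k$ for $k\in S$. Each miss at an index with $v_k\le e^{C/b}\epsilon^2$ contributes at least $\tau^2e^{-C/b}\epsilon^{-2}$ to the sum. □

**III. Acceptance of a tolerance.**

**Lemma 3.** For every tolerance $\tau$ in Step 3, $P(\tau\text{ is not accepted})\lesssim\tau_*^2/\tau^2$.

*Proof.* Put $w_k=R(x_k)$. Write $y=\boldsymbol\Lambda w+r^0+z$, where $\boldsymbol\Lambda$ is the lower triangular matrix of the true filter and $r_k^0=\sum_{p\ge k}\lambda_pw_{k-p}$.

The vector $\lambda=(\lambda_0,\dots,\lambda_{N-1})$ satisfies $|\lambda|_*\le T_N$. Also $|r_k^0|\le K^2$ and $E(r_k^0)^2\le K^2t_k^2$, so

$$E|r^0|_*^2\le\sum_{k=1}^N(k/N)^{2s}E(r_k^0)^2\le K^2NT_N^2.$$

Take $a$, $r$, $Q$ nearest to $\lambda$, $r^0$, $R|_I$ in their nets. Only $r$ is random. With $\omega=(w_k)_{k\in U}$,

$$\eta-\mathbf B\omega=(\boldsymbol\Lambda-\mathbf A)w+\mathbf A(w1_S-\tilde w)+(r^0-r)+z.$$

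The $w_k$ are independent and centred, so the first term has mean square norm at most $NK^2|\lambda-a|^2$. The second has norm at most $K\sqrt NM^{-s}$. Lemma 1 now yields

$$E\big(|\eta-\mathbf B\omega|^2+\epsilon^2|\omega|^2\big)\le Cb^{-2s}N\tau_*^2.$$

By Lemma 2 and Markov's inequality, the probability that $\Omega$ occurs and this model misses more than $2\gamma n$ times is $\lesssim\tau_*^2/\tau^2$. Chernoff's bound gives $P(\Omega^c)\le e^{-bN/(8K)}\lesssim\tau_*^2/\tau^2$.

Whenever the weighted median misses, so do models carrying at least half of the weight. The total weight is then multiplied by at most $3/4$. Suppose some model misses at most $2\gamma n$ times and the median misses $j$ times. Then $2^{-2\gamma n}\le(3/4)^j\,\#\mathcal E$. On $\Omega$, (4.1) gives $j\le3\gamma n/\log_2(4/3)\le8\gamma n$. □

**IV. One resolution level.** Fix $\tau$. Let $k_1<\dots<k_n$ enumerate $S$, and put $X_i=x_{k_i}$.

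Let $\mathcal F_0$ be generated by $S$, the noise, and the inputs with indices in $U$ or at most $0$. Let $\mathcal F_i$ be generated by $\mathcal F_0$ and $X_1,\dots,X_i$. Given $\mathcal F_0$, the $X_i$ are i.i.d. with density $g$. Until (A.4) we work conditionally on $\mathcal F_0$, on the event $\Omega$.

Define

$$e_i(\xi)=R(\xi)+\big(y_{k_i}-R(X_i)\big)-\hat y_{k_i}^\tau(\xi).$$

Since $\lambda_0=1$, the function $e_i(\cdot)$ is $\mathcal F_{i-1}$-measurable. Moreover

$$Z_{k_i}=R(X_i)-R(\xi)+e_i(\xi),\qquad e_i(X_i)=y_{k_i}-\hat y_{k_i}^\tau(X_i).\tag{A.1}$$

Let $\mathcal G_\xi$ be the event that $|e_i(\xi)|>\tau$ for at most $n/4$ indices. Write $D=D(u,v)$.

**Lemma 4.** For $C_1$ large enough there is $C_3=C_3(s,K)$ such that, for each fixed $q\ge2$, each $\xi\in I$ and each $h=2^{-m}\ge h_\tau$,

$$P\big(\mathcal G_\xi,\ |\Delta_m-D|>C_3h^s\big)\lesssim(h_\tau/h)^{q/2}.$$

The implied constant may depend on $q$.

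*Proof.* Write $e_i=e_i(\xi)$ and call $i$ *good* if $|e_i|\le\tau$. Take $C_1\ge8K$, so that $\tau+Kh^s\le\kappa/8$. On $\mathcal G_\xi$,

$$\sum_i\chi(e_i-\kappa/2)\le-\frac{3n}4\cdot\frac{3\kappa}8+\frac n4\kappa<0.$$

Symmetrically, $\sum_i\chi(e_i+\kappa/2)>0$. Hence there is a random $\mu$ with $|\mu|\le\kappa/2$ and

$$\sum_i\chi(e_i-\mu)=0.\tag{A.2}$$

Let $J$ be the dyadic interval containing $u$, with left endpoint $u_0$. Put $\phi(x)=\big(((x-u_0)/h)^j\big)_{j=0}^\ell$ on $J$ and $\phi=0$ elsewhere. Let $P_0$ be the Taylor polynomial of $R-R(\xi)$ at $u$. For $X_i\in J$ let $\delta_i$ be the Taylor remainder at $X_i$, so that $|\delta_i|\le Kh^s$, and otherwise put $\delta_i=0$.

Write the fitted polynomial as $P_0+\mu+\theta^T\phi$. By (A.1), $\theta$ minimizes the convex function

$$\Phi(\theta)=\sum_{X_i\in J}H_\kappa\big(e_i-\mu+\delta_i-\theta^T\phi(X_i)\big).$$

If $|\theta|\le\theta_0=\kappa/(4\sqrt{\ell+1})$, the arguments of the good terms stay in $[-\kappa,\kappa]$, where $H_\kappa$ is quadratic. Using convexity for the other terms, we get

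$$\Phi(\theta)-\Phi(0)\ge-V^T\theta+\tfrac12\theta^T\Gamma\theta,\tag{A.3}$$

where

$$V=\sum_i\phi(X_i)\chi(e_i-\mu+\delta_i),\qquad\Gamma=\sum_{i\text{ good}}\phi(X_i)\phi(X_i)^T.$$

Put $W(t)=\sum_i(\phi(X_i)-E\phi(X_1))\chi(e_i-t)$. By (A.2),

$$|V|\le Kh^s\sum_i|\phi(X_i)|+\sup_{|t|\le\kappa/2}|W(t)|.$$

We use Burkholder's inequality [2, Theorem 21.1] in the following form. A martingale with $n$ increments, bounded by $B$ and with conditional variances at most $B^2h$, has $L^q$ norm at most $C_qB(\sqrt{nh}+1)$. Here this is at most $2C_qB\sqrt{Nh}$, because $h\ge1/N$.

Apply it coordinatewise to $W(0)$ and to

$$W'(t)=-\sum_i(\phi(X_i)-E\phi(X_1))1\{|e_i-t|<\kappa\}.$$

Since $\sup|W|\le|W(0)|+\int_{-\kappa/2}^{\kappa/2}|W'(t)|\,dt$, we obtain $\|\sup|W|\|_q\le C_q\kappa\sqrt{Nh}$.

Likewise, $\Gamma$ and $\sum_i|\phi(X_i)|$ differ from the sums of the conditional means of their terms by at most $C_q\sqrt{Nh}$ in $L^q$. For $\sum_i|\phi(X_i)|$ this sum is at most $Cnh$. For $\Gamma$ it is $\#\{i\text{ good}\}\,E\phi(X_1)\phi(X_1)^T$. On $\mathcal G_\xi$ its least eigenvalue is at least $2c_1nh$ for some $c_1=c_1(s,K)>0$, because $g\ge K^{-2}$.

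By Markov's inequality, the bounds

$$\Gamma\succeq c_1nh\,\mathbf I,\qquad\sum_i|\phi(X_i)|\le Cnh,\qquad\sup|W|\le nh^{s+1}$$

all hold on $\mathcal G_\xi$, except on an event of probability

$$\lesssim\Big(\frac{\kappa^2}{Nh^{2s+1}}\Big)^{q/2}\lesssim\Big(\big(h_\tau/h\big)^{2s+1}+\frac1{Nh}\Big)^{q/2}\lesssim(h_\tau/h)^{q/2}.$$

When they hold, $|V|\le Cnh^{s+1}$. Then (A.3) gives $\Phi(\theta)>\Phi(0)$ for $C'h^s<|\theta|\le\theta_0$, where $C'$ does not depend on $C_1$. Choose $C_1$ so large that $\theta_0>C'h^s$. By convexity, every minimizer satisfies $|\theta|\le C'h^s$. Thus

$$|F_m(u)-(R(u)-R(\xi)+\mu)|\le Ch^s.$$

The same argument applies at $v$, with the same $\mu$. Subtraction proves the lemma. □

**V. Proof of (5.1).** Take $C_2=2K+(1+2^s)C_3$ in (4.3). As long as $|\Delta_m-D|\le C_32^{-ms}$ holds at all levels so far, induction gives $\tilde\Delta_m=\Delta_m$.

If this bound first fails at level $m$, then (4.3) implies $|\Delta(\xi)-D|\le C2^{-ms}$. If it never fails, $|\Delta(\xi)-D|\le Ch_\tau^s$. In all cases $|\Delta(\xi)|\le C$.

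Put $q_0=4s+4$ and use Lemma 4 with $q=2sq_0+2$. Summing over dyadic $h\ge h_\tau$ gives

$$E\,1_{\mathcal G_\xi}|\Delta(\xi)-D|^{q_0}\lesssim h_\tau^{sq_0}+\sum_hh^{sq_0}(h_\tau/h)^{sq_0+1}\lesssim h_\tau^{sq_0}.$$

Next we show that most reference points are usable. By (A.1), the conditional probability of a miss at $k_i$ given $\mathcal F_{i-1}$ is

$$p_i=\int_I1\{|e_i(\xi)|>\tau\}\,g(\xi)\,d\xi.$$

By Azuma's inequality, $\sum p_i$ exceeds the number of misses by more than $\gamma n$ with probability at most $e^{-\gamma^2n/2}$. Outside this event, acceptance of $\tau$ implies

$$\int_I\#\{i:|e_i(\xi)|>\tau\}\,d\xi\le9K^2\gamma n=n/16.$$

Hence $\mathcal G_\xi$ holds on a set of $\xi$ of measure at least $3/4$. By the definition of a median, $|\Delta(\xi)-D|\ge|\hat D_\tau-D|$ on a set of measure at least $1/2$. Therefore

$$|\hat D_\tau-D|^{q_0}\le4\int_I1_{\mathcal G_\xi}|\Delta(\xi)-D|^{q_0}\,d\xi.$$

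The exceptional event contributes at most $Ce^{-cbN}\lesssim h_\tau^{sq_0}$ to the moment of order $q_0$. Removing the conditioning, we conclude that

$$\big\|(\hat D_\tau-D)1\{\tau\text{ is accepted}\}\big\|_{q_0}\lesssim h_\tau^s=\psi_N\,(\tau/\tau_*)^{2s/(2s+1)}.\tag{A.4}$$

If $\hat\tau=\tau>\epsilon$, then $\tau/2$ was not accepted. Lemma 3 thus gives $P(\hat\tau=\tau)\lesssim\min(1,\tau_*/\tau)^2$, which is also true for $\tau=\epsilon$. Applied to the largest tolerance, it shows that none is accepted with probability $\lesssim\tau_*^2/N$.

By (A.4) and Hölder's inequality,

$$\|\hat D-D\|_2\lesssim\frac{\tau_*}{\sqrt N}+\psi_N\sum_\tau(\tau/\tau_*)^{2s/(2s+1)}\min(1,\tau_*/\tau)^{1-2/q_0}.$$

The sum over dyadic $\tau$ is at most $C$, because $1-2/q_0>2s/(2s+1)$. Also $\tau_*/\sqrt N\le C\psi_N$. This proves (5.1).

**VI. Proof of (5.2).** Put $\zeta_k=y_k-w_k$ and $\iota_k=1\{x_k\in I\}-\pi$. Let a bar denote the average over $N_1<k\le N$. The error of (4.4) equals

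$$\frac1{n'}\sum_{k\in S'}(\hat D-D)(u,x_k)-\bar w+\frac1{n'}\sum_{k>N_1}\iota_k(\zeta_k-\bar\zeta).$$

The event $n'<bN/(4K)$ has probability at most $e^{-cbN}$. By truncation, its contribution is $\lesssim N^{-1/2}$. We consider its complement.

The estimate $\hat D$ is independent of the inputs after time $N_1$, and $T_{N_1}\le3^sT_N$. By (5.1), the first term has $L^2$ norm $\lesssim\psi_N$. The second has norm at most $CN^{-1/2}$.

In the last sum write $\zeta_k=\zeta_k'+z_k$. The variable $\zeta_k'$ is bounded by $K^2$ and depends only on inputs before time $k$. Hence $\sum\iota_k\zeta_k'$ and $\bar\zeta'\sum\iota_k$ both have $L^2$ norm at most $C\sqrt N$. Conditioning on the noise gives $\|\sum\iota_k(z_k-\bar z)\|_2\le\sigma\sqrt N$. Division by $n'$ completes the proof. □

## Appendix B. Proof of Theorem 2

The notation of Section 4 is not used here, and constants may depend on $s,\beta,\nu$. Translate the point of interest to $0$. The noise is white Gaussian with variance $\sigma^2$. Unless stated otherwise, the inputs are uniform on $[-1/2,1/2]$.

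Let $H^2$ denote the squared Hellinger distance. We use Le Cam's method [21, Chapter 2]. Suppose the target is constant under each of two priors, its two values differ by $\Delta$, and the two laws of the data satisfy $H^2\le1/2$. Then the minimax error is at least $c\Delta$.

Recall that $H^2$ is subadditive over independent components and does not increase under mappings. It is at most the mean conditional distance given variables that have the same law under both hypotheses. If $\sqrt p$ has a square integrable weak derivative, then

$$H^2(p,p(\cdot-t))\le t^2\int\big((\sqrt p)'\big)^2.\tag{B.1}$$

This applies to a Gaussian density, to $\cos^2(\pi t/2)$ on $[-1,1]$, and to the density of a sum of three i.i.d. uniform variables.

Fix a smooth $\varphi$ supported in $(-1,1)$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[-1/4,1/4]$. Put $\varphi_h(u)=h^s\varphi(u/h)$. For $h\le b/2$, adding $\varphi_h$ changes both targets by $h^s$, preserves centring, and changes the Hölder bounds by at most a constant. In (a) and (b) we shall have $h\le cN^{-1/(2s+1)}\le b/2$.

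**I. Proof of (a).**

*Noise and sampling.* Take $\lambda=(1,0,0,\dots)$ and compare $R=0$ with $R=\varphi_h$. Then $H^2\le CNh\min(1,h^{2s}/\sigma^2)$. The choice

$$h=c\max\{N^{-1},(\sigma^2/N)^{1/(2s+1)}\}$$

gives the lower bound $c\max\{N^{-s},(\sigma^2/N)^{s/(2s+1)}\}$.

*Memory.* Let $q=\lceil2s\rceil+5$. Take $\lambda_0=1$ and $\lambda_{jN}=N^{-\beta}$ for $j=1,\dots,q$, with all other coefficients zero. This filter satisfies A3 and (2.3) for $K\ge K_0$.

Let $R_0(u)=u$ on $[-1/2,1/2]$ and zero elsewhere. Compare $R_0$ with $R_0+\varphi_h$, where $h\le1/4$. The pairs $(x_k,y_k)$ are i.i.d., and each output involves $q$ unobserved inputs of its own.

Condition on $x_k$, on $z_k$, and on which of the intervals $[-1/2,-h)$, $[-h,h]$, $(h,1/2]$ contains each of these $q$ inputs. Let $n_0$ of them lie in the middle interval. The event $q-n_0\le4$ has probability at most $Ch^{q-4}\le Ch^{2s+1}$.

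Otherwise three of them lie in the same outer interval, and we condition on the values of all the others. Then $N^\beta y_k$ is a shifted sum of three i.i.d. uniform variables on an interval of length at least $1/4$. The shifts under the two hypotheses differ by at most $h^s(N^\beta1\{|x_k|\le h\}+n_0)$.

Since $En_0^2\le Ch$, (B.1) gives $H^2\le CN^{1+2\beta}h^{2s+1}$ for the whole sample. Taking $h=cN^{-(1+2\beta)/(2s+1)}$ completes the proof of the lower bound $c\Psi_N$ for both targets.

*Additive constant.* Take $\lambda=(1,-1,0,\dots)$. Compare $R_0$ under the uniform density with $R_0-\vartheta/12$ under the density $1+\vartheta u$ on $[-1/2,1/2]$. Both are centred. In both cases the data are the same function of the noise and of $N+1$ inputs. Hence $H^2\le CN\vartheta^2$, and $\vartheta=cN^{-1/2}$ gives $\mathcal R_N\ge cN^{-1/2}$.

**II. Hiding a perturbation.** Parts (b) and (c) rest on the following construction.

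**Lemma 5.** Let $N$ be large and $\sigma\ge N^{-\nu}$. Let $m$ be an integer with $2\le m\le\log^2N$, and put $L=40m^2$. Let $0<2h\le b<1$, $0<A\le1$ and $\Pi_*\ge1$. Define

$$\Pi=\prod_{0<|i|\le L,\ |x_i|\le b/2}\Big(1+\frac{2L}{|i|}\Big).$$

There are a filter satisfying A3 and (2.3), and two priors on centred non-linearities, with the following properties. On $[-b/2,b/2]$ we have $R=0$ under the first prior and $R=\varphi_h$ under the second. Elsewhere $|R|\le A$. The laws of the data satisfy $H^2\le1/4+CNh^{2s+1}\mathcal J$, where

$$\mathcal J=L^2\Pi_*^2\big(A^{-2}+64^{-m}\sigma^{-2}\big)+\sigma^{-2}P(\Pi>\Pi_*).$$

*Proof.* *The filter.* Put $j=\lceil\beta\rceil$, $\rho=1-1/m$ and

$$F(\zeta)=\Big(\frac{1-\zeta}{1-\rho\zeta}\Big)^m,\qquad\Lambda(\zeta)=(1-\zeta)^{2j}F(\zeta)=\sum_p\lambda_p\zeta^p.$$

Then $\lambda_0=1$. In the unit disc $|1-\rho\zeta|\ge\rho|1-\zeta|$, so $|F|\le\rho^{-m}\le4$. Moreover

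$$F'(\zeta)=-\frac{F(\zeta)}{(1-\zeta)(1-\rho\zeta)}.$$

Induction gives $|F^{(i)}(\zeta)|\le C_i|1-\zeta|^{-2i}$, uniformly in $m$. Thus $\Lambda$ and $\Lambda^{(j)}$ are uniformly bounded in the disc, and $\sum_p(p+1)^{2j}\lambda_p^2\le C$. This implies A3 and (2.3) for $K\ge K_0(s,\beta)$.

On $|\zeta|=1+1/(2m)$ we have $|\Lambda|\le9^j(6m)^m$. Cauchy's estimate therefore gives $\sum_{p>N}|\lambda_p|\le N^{-\nu}\le\sigma$ for large $N$. We use the filter $\lambda'$ obtained by truncation at lag $N$.

Let $\nabla$ be the difference operator. On the unit circle $|1-\rho\zeta|\ge1/m$. By Parseval's identity, every finitely supported sequence $\delta$ satisfies

$$|\lambda'*\delta|\le4^jm^m|\nabla^m\delta|+\sigma|\delta|.\tag{B.2}$$

*The priors.* Divide $(b/2,1/2]$ into $N^3$ equal cells. On each cell let $R$ equal $A$ times an independent variable with density $\cos^2(\pi t/2)$ on $[-1,1]$. Extend $R$ as an odd function to $b/2<|u|\le1/2$, and by zero to $|u|>1/2$.

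Condition on the entire input sequence. Only the indices $-N<k\le N$ affect the data. With probability at least $1-2/N$, no two of the corresponding numbers $|x_k|$ lie in the same cell. The exceptional event contributes at most $4/N\le1/4$ to $H^2$. Outside it, the relevant values $R(x_k)$ with $|x_k|>b/2$ are i.i.d.

*The compensating sequences.* For $-N<k\le N$, define $\Pi_k$ like $\Pi$, with $x_{k+i}$ in place of $x_i$. If $\Pi_k\le\Pi_*$, put

$$g_k(k+t)=\Big(1-\frac{t^2}{L^2}\Big)^m\prod_{0<|i|\le L,\ |x_{k+i}|\le b/2}\Big(1-\frac ti\Big),\qquad|t|\le L,$$

and $g_k=0$ elsewhere. If $\Pi_k>\Pi_*$, let $g_k$ be the unit impulse at $k$. In both cases $g_k(k)=1$, and $g_k$ vanishes at every other index whose input lies in $[-b/2,b/2]$.

In the first case $|g_k|\le\Pi_*$, and the defining polynomial is bounded by $5^m\Pi_*$ for complex $|t|\le2L$. By Cauchy's estimate, its $m$th derivative is at most $(5m/L)^m\Pi_*$ on $[-L,L]$. Its extension by zero has an absolutely continuous derivative of order $m-1$. Hence, at every index,

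$$m^m|\nabla^mg_k|\le(5m^2/L)^m\Pi_*=8^{-m}\Pi_*.\tag{B.3}$$

*The distance.* Put $\delta=\sum_{-N<k\le N}\varphi_h(x_k)g_k$. Let $\delta^o$ and $w^o$ be the restrictions of $\delta$ and $(R(x_k))$ to the indices with $|x_k|>b/2$. The observed outputs under the two priors are, respectively,

$$\lambda'*w^o+z\qquad\text{and}\qquad\lambda'*(w^o-\delta^o)+(z+\lambda'*\delta).$$

They are the same function of independent variables, which are shifted under the second prior. By (B.1), the conditional distance is at most

$$C\big(A^{-2}|\delta^o|^2+\sigma^{-2}|\lambda'*\delta|^2\big).\tag{B.4}$$

Split $\delta=\delta'+\delta''$ according to the two cases above. The impulses in $\delta''$ do not contribute to $\delta^o$, and

$$|\lambda'*\delta''|^2\le C\sum_k\varphi_h(x_k)^21\{\Pi_k>\Pi_*\}.$$

Each $g_k$ and each $\nabla^mg_k$ occupies at most $3L$ indices. Each index is covered by at most $3L$ sequences of either kind. Using (B.3), we obtain

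$$|\delta'|^2\le9L^2\Pi_*^2\sum_k\varphi_h(x_k)^2,\qquad m^{2m}|\nabla^m\delta'|^2\le9L^2\,64^{-m}\Pi_*^2\sum_k\varphi_h(x_k)^2.$$

Insert these bounds and (B.2) into (B.4), and use $A\le1$. Finally take expectations, noting that $E\varphi_h(x_k)^2\le2h^{2s+1}$ and that $\Pi_k$ is independent of $x_k$. □

**III. Proof of (b).** Let $m=\lfloor\min\{1/(2400b),\log(1/\sigma)\}\rfloor$. If $m<2$, the assertion follows from the first construction in part I. Otherwise apply Lemma 5 with $A=1$ and $\Pi_*=2^m$.

By independence,

$$E\,\Pi^{1/2}\le\prod_{0<|i|\le L}\big(1+b\sqrt{2L/|i|}\big)\le e^{6bL}\le e^{m/10}.$$

Hence $P(\Pi>2^m)\le e^{-m/5}$. Since $\sigma^{-2}\ge e^{2m}$,

$$\mathcal J\le C\big(m^44^m+m^416^{-m}\sigma^{-2}+e^{-m/5}\sigma^{-2}\big)\le Ce^{-m/5}\sigma^{-2}.$$

Take $h=c(e^{m/5}\sigma^2/N)^{1/(2s+1)}$. Then $h\le b/2$ and $H^2\le1/2$. Both priors are supported on functions satisfying A2, and both targets are separated by $h^s$. This proves (b).

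**IV. Proof of (c).** Here the width $b$ in Lemma 5 is a free parameter. Take

$$m=\lceil\nu\log N\rceil,\quad q=\lceil\sqrt{\log N}\rceil,\quad b=\frac{e^{-2\nu q}}{2L},\quad A=b^s,\quad\Pi_*=(3L)^q.$$

If $\Pi>\Pi_*$, the product $\Pi$ has more than $q$ factors. Therefore $P(\Pi>\Pi_*)\le(2Lb)^q\le\sigma^2$. Also $64^{-m}\le\sigma^2$. It follows that

$$\mathcal J\le\mathcal J_N:=\exp\{C\sqrt{\log N}\,\log\log N\}.$$

Take $h=c(N\mathcal J_N)^{-1/(2s+1)}$. For large $N$ we have $h\le b/2$ and $H^2\le1/2$.

It remains to check the pointwise condition under both priors. The difference $|R(u)-R(0)|$ is zero for $|u|\le h/4$. It is at most $2h^s$ for $h/4<|u|\le b/2$, and at most $2b^s$ for $|u|>b/2$. Thus it is at most $2\cdot4^s|u|^s$ everywhere. The separation $h^s$ gives (c). □
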